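# The Oracle Complexity of Common Zero Points of m-Accretive Mappings in Nearly Euclidean Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of finding an $\varepsilon$-approximate common zero of a family of $m$-accretive mappings on a $d$-dimensional normed space. The norm is given by an oracle. The family is given by a separation oracle, which evaluates the resolvent of an adversarially chosen violated member. In Euclidean space, $O(d^2\log(1/\varepsilon))$ calls suffice. We show that, over smooth norms whose duality map has derivative arbitrarily close to the identity, every randomized algorithm needs $\varepsilon^{-2+\theta}$ calls, already when $d$ is a power of $\log(1/\varepsilon)$ depending on $\theta>0$. The method of successive resolvents is therefore essentially optimal. If the derivative of the duality map is positive definite and Hölder continuous, with given constants, we give a deterministic quasi-polynomial algorithm, and a lower bound of the same form at accuracy $e^{-d}$. This algorithm also applies to a single nonexpansive mapping; the lower bounds do not.

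## 1. Introduction

Let $E$ be a smooth real Banach space. Its normalized duality map $J$ is the derivative of $\Phi(u)=\frac12\|u\|^2$. An operator $A$ in $E$ is *accretive* if $\langle y-y',J(x-x')\rangle\ge0$ whenever $y\in Ax$ and $y'\in Ax'$. It is *$m$-accretive* if, in addition, $I+\lambda A$ is onto for every $\lambda>0$. The resolvent $J_A=(I+A)^{-1}$ is then nonexpansive, and its fixed points are the zeros of $A$.

Following Zegeye and Shahzad [1], Qing, Cho and Qin [2] considered the viscosity scheme
$$x_{n+1}=t_nf(x_n)+(1-t_n)S_rx_n,\tag{1.1}$$
where $f$ is a contraction and $S_r$ is a convex combination of $I,J_{A_1},\dots,J_{A_r}$ with positive weights.

**Theorem QCQ.** *Let $E$ be reflexive and strictly convex, with a weakly continuous duality map, and let $A_1,\dots,A_r$ be $m$-accretive. Suppose that $t_n\to0$, $\sum t_n=\infty$, $\|x_n-S_rx_n\|\to0$, and that the implicit version of (1.1) converges strongly to a common zero. Then (1.1) converges strongly to the same point.*

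Known residual bounds for such schemes require a number of steps that is a power of $1/\varepsilon$. In $d$-dimensional Euclidean space, cutting-plane methods need only polynomially many steps in $d$ and $\log(1/\varepsilon)$ [3, 4]. Recently this speed-up was extended to $\ell^p$. Haslebacher, Lill, Schnider and Weber [5] obtained polynomial query bounds and asked about other norms. Daskalakis, Farina and Zhang [6] obtained polynomial time for even $p$. Fan and Kim [7] then proved the following result; for $p=\infty$, see [8].

**Theorem FK.** *For every fixed $1\le p<\infty$, approximate fixed points of $\ell^p$-nonexpansive self-maps of the unit cube can be computed in deterministic polynomial time.*

This raises a question about the common zero problem. Can resolvent iterations always be accelerated in low dimension, and what must the duality map satisfy for this to be possible? We answer it in the separation model, the standard model for convex feasibility [9].

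Let $E=(\mathbb R^d,\|\cdot\|)$, let $|\cdot|$ be the Euclidean norm, and put $L=\log(1/\varepsilon)$. Let $\{A_i\}$ be a possibly infinite family of $m$-accretive mappings with a common zero $z$, where $|z|\le1$. An algorithm may make two kinds of calls, and both are counted.

- A *separation call* at $x$ *accepts* if $\|x-J_{A_i}x\|\le\varepsilon$ for all $i$. The problem is then solved. Otherwise it returns the vector $J_{A_i}x$ for some $i$ with $\|x-J_{A_i}x\|>\varepsilon$.
- A *norm call* at $u\ne0$ returns $\Phi(u)$ and all derivatives of $\Phi$ that exist at $u$.

An *instance* consists of the norm, the family, and a rule for choosing $i$. The rule may depend on earlier calls.

For $\kappa\ge1$ and $0\le\alpha\le1$, let $\mathcal N_\alpha(\kappa)$ be the class of norms for which $J$ is $C^1$ away from $0$ and
$$\kappa^{-1}I\preceq J'(u)\preceq\kappa I,\qquad |J'(u)-J'(u')|\le\kappa\Big(\frac{|u-u'|}{|u|}\Big)^{\alpha}\quad\text{if }|u-u'|\le\tfrac12|u|.\tag{1.2}$$
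For linear and multilinear maps, $|\cdot|$ is the Euclidean operator norm. When $\alpha=0$, the second condition follows from the first. All these spaces satisfy the geometric assumptions of Theorem QCQ.

In this paper we prove two results.

1. In $\mathcal N_0(2)$, successive resolvents need $O(\varepsilon^{-2})$ calls. No randomized algorithm improves the exponent $2$, even in dimension polylogarithmic in $1/\varepsilon$ (Theorem 3.2).
2. In $\mathcal N_\alpha(\kappa)$ with $\alpha>0$, $(d\kappa L)^{O((\log L)/\alpha)}$ calls suffice. For $\kappa=2$ and $\varepsilon=e^{-d}$, this is optimal up to the constant in the exponent (Theorem 3.3).

The classical $\varepsilon^{-2}$ lower bound for Euclidean feasibility [10] needs dimension about $\varepsilon^{-2}$. For lower bounds concerning $\ell^p$-contractions, see [11]. We know of no earlier bound for this problem that is superpolynomial in $d$ and $L$ for a uniformly convex and uniformly smooth class of norms.

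Our lower bounds use both the oracle's choice of $i$ and the fact that the norm is a black box. They do not cover a single nonexpansive mapping, for which $O(1/\varepsilon)$ evaluations always suffice [12]. In particular, we do not settle the question of [5] for a single contraction.

Three ideas are borrowed. Hiding a direction by concentration of measure goes back to Nemirovski [13]. Running the ellipsoid method on the coefficients of a model is related to [6]. Extracting a certificate from an infeasible run is as in [9, 14]. The new ingredients are a random norm with independent perturbations at many scales, and a recursion that enlarges the margin of a separation oracle.

## 2. Preliminaries

The letter $C$ denotes absolute constants. For a norm in $\mathcal N_0(\kappa)$,
$$\frac{|h|^2}{2\kappa}\le\Phi(u+h)-\Phi(u)-\langle h,Ju\rangle\le\frac{\kappa|h|^2}{2}.\tag{2.1}$$
In particular, $\kappa^{-1/2}|h|\le\|h\|\le\kappa^{1/2}|h|$. Unit vectors are always Euclidean unit vectors. The *margin* of a unit vector $b$ at $x$ is $\langle b,J(x-z)\rangle$.

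**Lemma 2.1.** *Let the norm belong to $\mathcal N_0(\kappa)$. If $\|y-z\|\le\|x-z\|$ and $\|x-y\|>\varepsilon$, then $(x-y)/|x-y|$ has margin at least $\varepsilon/(2\kappa^{3/2})$ at $x$.*

*Proof.* By (2.1) with $u=x-z$ and $h=y-x$, we have $\langle x-y,J(x-z)\rangle\ge|x-y|^2/(2\kappa)$. ∎

Conversely, a direction with enough margin comes from a resolvent.

**Lemma 2.2.** *Let the norm belong to $\mathcal N_0(2)$, and let $b$ have margin greater than $8\varepsilon$ at $x$. Then there is an affine $m$-accretive $A$ with $Az=0$ and $J_Ax=x-2\varepsilon b$. Moreover, $J_A$ is a strict contraction and $\|x-J_Ax\|>\varepsilon$.*

*Proof.* Put $u=x-z-2\varepsilon b$ and $u'=u-2\varepsilon b$. Since $J$ is $2$-Lipschitz for $|\cdot|$, we have $\langle b,Ju'\rangle>0$. By convexity, $\|u'\|<\|u\|$. Hence the linear map $Tv=\langle v,Ju\rangle u'/\|u\|^2$ has norm less than $1$ on $E$.

The mapping $Av=(I-T)(v-z)$ is therefore $m$-accretive. The linear part $(2I-T)^{-1}$ of its resolvent has norm less than $1$. Finally, $A(z+u)=2\varepsilon b$, so $J_Ax=z+u$, and $\|2\varepsilon b\|\ge\sqrt2\,\varepsilon$. ∎

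The next lemma is a standard form of the ellipsoid method.

**Lemma 2.3** (cf. [9]). *Let $P=[-1,1]^\nu$ and $0<\beta<1$. Suppose that, for each $p\in P$, a procedure returns a $1$-Lipschitz affine function $\ell$ with $\ell(p)\le-\beta$. After $O(\nu^2\log(2\nu/\beta))$ calls, one can form a convex combination of the returned functions that is negative on $P$.*

*Proof.* Start with the ball of radius $\sqrt\nu$. If the center $p$ of the current ellipsoid lies outside $P$, cut with a violated facet. Otherwise call the procedure and cut with $\{\ell\ge\ell(p)\}$; if $\ell$ is constant, we are done. The ellipsoid always contains the points of $P$ at which all returned functions are at least $-\beta$.

If all these functions were nonnegative at some point of $P$, the ellipsoid would contain a cube of side $\beta/\sqrt\nu$. But each cut multiplies its volume by at most $e^{-1/(2\nu+2)}$. So, after the stated number of steps, the minimum of the returned functions is negative on $P$. Linear programming duality gives the convex combination. ∎

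**Lemma 2.4.** *Fix $h\in\mathbb R^d$.*

(i) *If $z$ is uniform on the unit sphere of a subspace of dimension at least $d/2$, then $\mathbb P(|\langle h,z\rangle|>|h|/20)\le2e^{-d/1600}$.*

(ii) *If $V$ consists of $n$ prescribed rows of a Haar-distributed orthogonal $d\times d$ matrix, then $\mathbb P(|Vh|<|h|/(2\sqrt d))\le0.7^n+e^{-d/2}$.*

*Proof.* Part (i) is the usual estimate for spherical caps [15]. For (ii), represent the rotated direction of $h$ as $g/|g|$, with $g$ standard Gaussian. The event forces either $|g|>2\sqrt d$, or $|g_i|<1$ for $n$ prescribed indices. These have probabilities at most $e^{-d/2}$ and $0.7^n$. ∎

**Lemma 2.5.** *For every $n\ge1$, there is a random smooth function $\Theta=\sum_K\xi_K\chi_K$ on $\mathbb R^n$ with the following properties. The $\xi_K$ are independent fair signs, and each $\chi_K$ is a fixed function supported in an open unit cube $K$. Always $|\Theta|\le n+1$, and the derivatives of order at most $3$ have norm at most $Cn^6$. For every $w$,*
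$$\pi(w):=\mathbb P(\Theta(w)\ge1)=\mathbb P(\Theta(w)\le-1)\ge\tfrac14 .$$

*Proof.* Put $\tau=1/(2n+2)$. Choose a smooth $\chi:\mathbb R\to[0,1]$ supported in $(0,1)$, equal to $1$ on $[\tau,1-\tau]$, and with $|\chi^{(i)}|\le Cn^i$ for $i\le3$. Take all cubes $K=c+(0,1)^n$ with
$$c\in\mathbb Z^n+\frac l{n+1}(1,\dots,1),\qquad l=0,\dots,n,$$
and set $\chi_K(w)=\prod_i\chi(w_i-c_i)$. Each point lies in at most $n+1$ cubes, which gives the bounds.

Each coordinate of $w$ is at distance less than $\tau$ from at most one of the $n+1$ shifted copies of $\mathbb Z$. So some shift is good for all $n$ coordinates, and $\chi_K(w)=1$ for some $K$. With probability at least $1/4$, this $\xi_K$ equals $1$ and the sum of the other terms is nonnegative. ∎

## 3. Main Results

Both lower bounds come from one construction. Given $\alpha\in[0,1]$ and positive integers $d,n,N$, define
$$M=n^{10},\qquad a_{N+1}=1,\qquad r_k=\frac{a_{k+1}}{M\sqrt d},\qquad a_k=\frac{r_k^{1+\alpha}}M\qquad(k=N,\dots,1).\tag{3.1}$$

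**Proposition 3.1.** *There is an absolute constant $n_0$ with the following property. Suppose that*
$$n\ge\max\{n_0,\,20N\log d\},\qquad d\ge1600n,\qquad\varepsilon\le a_1/32 .$$
*Then every randomized algorithm making at most $Q=\frac14\big(\frac d{16n}\big)^N$ calls fails with probability at least $1/2$ on some instance. The norm of this instance is $C^\infty$ away from $0$, belongs to $\mathcal N_\alpha(2)$, and satisfies $|J'(u)-I|\le1/n$. Its mappings are of the form given in Lemma 2.2.*

*Proof.* We perturb the Euclidean norm only inside a cone around a hidden direction $z$. The perturbation lets the oracle give answers that reveal nothing about $z$. To obtain one new answer at level $k+1$, the algorithm must first use up the answers available nearby at level $k$.

**Step 1. The random norm.** Let $m=\lfloor d/(2n)\rfloor$. A *slot* is a pair $(k,j)$ with $1\le k\le N$ and $1\le j\le m$, and $k$ is its *level*. Since $Nm\le d/2$, we can assign distinct coordinate vectors $e_{kj}$ to the slots. Write $x_{kj}=\langle x,e_{kj}\rangle$. Let $P_k$ be the orthogonal projection that deletes the coordinates of levels $1,\dots,k$.

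Choose the following independently:

- a uniform unit vector $z$ orthogonal to all $e_{kj}$;
- a Haar orthogonal matrix $U$, with prescribed disjoint blocks $U_1,\dots,U_m$ of $n$ rows each;
- a copy $\Theta_{kj}$ of the function in Lemma 2.5 for each slot.

Fix a smooth compactly supported $\zeta:\mathbb R\to\mathbb R$ with $\zeta(t)=t$ on $[-1,1]$ and $|\zeta'|\le1$. Put
$$\psi_k(v)=a_kr_k\sum_{j=1}^m\zeta\Big(\frac{v_{kj}}{r_k}\Big)\,\Theta_{kj}\Big(\frac{U_jP_kv}{r_k}\Big).$$
The linear map $v\mapsto(v_{kj},U_jP_kv)_{j\le m}$ has norm at most $1$, and the summands depend on different blocks of its image. Hence, with $B=Cn^6$,
$$|\psi_k|\le Bda_kr_k,\quad|D\psi_k|\le B\sqrt d\,a_k,\quad|D^2\psi_k|\le\frac{Ba_k}{r_k},\quad|D^3\psi_k|\le\frac{Ba_k}{r_k^2}.\tag{3.2}$$
Since $\sqrt d\,r_k\le1$, the first three quantities are at most $Br_k^\alpha/M$. The last is at most $Br_k^{\alpha-1}/M$.

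Fix a smooth radial cutoff $\chi_0$ equal to $1$ for $|v|\le4$ and to $0$ for $|v|\ge5$. With $s=-\langle u,z\rangle$, define
$$\Psi_k(u)=s^2(\chi_0\psi_k)(u/s),\qquad\Phi(u)=\tfrac12|u|^2+\sum_{k=1}^N\Psi_k(u),$$
where $\Psi_k(u)=0$ if $s=0$. Each $\Psi_k$ is even and $2$-homogeneous, and vanishes where $|s|<|u|/5$. So it is smooth away from $0$.

On the shell $\frac12\le|u|\le\frac32$, the support of $\Psi_k$ lies in $\{|s|\ge1/10\}$. There $u\mapsto u/s$ and its first three derivatives are bounded by absolute constants. Thus, on the shell,
$$|D^2\Psi_k|\le CBr_k^\alpha/M,\qquad|D^3\Psi_k|\le CBr_k^{\alpha-1}/M .$$
For $|u|=1$ and $|u-u'|\le\frac12$, it follows that
$$|D^2\Psi_k(u)-D^2\Psi_k(u')|\le\frac{CB}M\min\{r_k^\alpha,\,r_k^{\alpha-1}|u-u'|\}\le\frac{CB}M|u-u'|^\alpha .$$
As $N\le n$, we have $CBN/M\le1/n$ for large $n_0$. By homogeneity, $|D^2\Phi-I|\le1/n$ away from $0$. Hence $\sqrt{2\Phi}$ is a norm with the stated properties.

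Let the family consist of the mappings of Lemma 2.2, for all pairs $(x,b)$ with margin greater than $8\varepsilon$.

**Step 2. The coordinates of $J(x-z)$.** Suppose that $|x|\le2$ and $|\langle x,z\rangle|\le|x|/20$. For $u=x-z$, we have $s=1-\langle x,z\rangle\in[0.9,1.1]$. Put
$$v(x)=\frac{x-z}s,\qquad w_{kj}(x)=\frac{U_jP_kv(x)}{r_k}.$$
Then $|v(x)|<4$. Moving $u$ along $e_{kj}$ leaves $s$ unchanged, and $\psi_l$ does not depend on this coordinate when $l>k$. By (3.1) and (3.2),
$$\sum_{l<k}|D\psi_l|\le NBa_k/M^2\le a_k/10 .$$
Consequently,
$$\langle e_{kj},J(x-z)\rangle=x_{kj}+sa_k\Big[\zeta'\Big(\frac{x_{kj}}{sr_k}\Big)\Theta_{kj}(w_{kj}(x))+\eta\Big],\qquad|\eta|\le0.1.\tag{3.3}$$

**Step 3. The oracle.** To *try* the slot $(k,j)$ at $x$, let $\sigma=1$ if $x_{kj}\ge0$, and $\sigma=-1$ otherwise. Put $w=w_{kj}(x)$ and toss an independent coin with probability $1/(4\pi(w))$ of heads. The trial *succeeds* if the coin shows heads and $\sigma\Theta_{kj}(w)\ge1$.

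A separation call at $x$ returns $x-2\varepsilon b$, where $b$ is given by the first applicable rule.

(a) If $|x|>2$, take $b=x/|x|$.

(b) If $|x_{kj}|\ge3na_k$ for some slot, take $b=\operatorname{sgn}(x_{kj})e_{kj}$ for the first such slot.

(c) If, for some $k$, a trial of level $k$ has succeeded at a point $x'$ with $|x-x'|\le a_k/4$, reuse the vector $b$ of the earliest such success.

(d) Go through the slots in lexicographic order, starting with level $1$. Skip $(k,j)$ if it has been tried at a point $x'$ with $|x-x'|\le a_{k+1}/8$. Otherwise try it at $x$. At the first success, stop and take $b=\sigma e_{kj}$.

The run is *spoiled* as soon as one of the following occurs.

(S1) A point $x$ submitted to either oracle satisfies $|\langle x,z\rangle|>|x|/20$.

(S2) A slot already tried at $x'$ is about to be tried at $x$, and $|w_{kj}(x)-w_{kj}(x')|\le\sqrt n$.

(S3) Rule (d) ends without a success.

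From then on, the oracle answers in any fixed legal way.

We check that the answers before that time are legal. In case (a), $|Ju-u|\le|u|/n$ gives margin at least $|x|-1-(|x|+1)/n\ge\frac12$. In case (b), (3.3) gives margin at least $3na_k-1.1(n+1.1)a_k\ge a_k$.

In case (d), we have $|x_{kj}|<3na_k\le sr_k$, so $\zeta'=1$ in (3.3). The margin is then at least $0.8a_k$. In case (c), it is at least $0.8a_k-a_k/2=0.3a_k$, because $J$ is $2$-Lipschitz.

All these margins exceed $8\varepsilon$. By Lemma 2.2, the answers are legal, and an unspoiled run never reaches acceptance.

**Step 4. An ideal run.** Until the run is spoiled, every norm call gets the Euclidean answer. The signs $\xi_K$ affect the answers only through trials. Since (S2) has not occurred, each trial uses cubes that no earlier trial of that slot has used. So each trial succeeds with probability exactly $1/4$, conditionally on $z$, $U$ and the past.

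Define the *ideal run* as follows. It answers norm calls with the Euclidean norm, uses rules (a)–(d), and decides trials by independent coins with success probability $1/4$. It stops if (S3) occurs. The ideal run is independent of $(z,U)$. Up to the time of spoiling, the real and ideal runs have the same joint law with $(z,U)$. It therefore suffices to show that the ideal run is spoiled with probability at most $1/2$.

**Step 5. The probability of (S3).** Let $T_k$ and $G_k$ be the numbers of trials and successes of level $k$ in the ideal run. They are bounded, and $\mathbb EG_k=\frac14\mathbb ET_k$.

Suppose that a trial of level $k+1$ succeeds at $x$. By (d), each of the $m$ slots of level $k$ has been tried within distance $a_{k+1}/8$ of $x$. By (c), different successes of level $k+1$ are more than $a_{k+1}/4$ apart. Thus $T_k\ge mG_{k+1}$, and
$$\mathbb EG_{k+1}\le\frac4m\,\mathbb EG_k .$$
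Since $G_1\le Q$, we get $\mathbb ET_N\le4Q(4/m)^{N-1}$. Event (S3) forces $T_N\ge m$. As $m\ge d/(4n)$,
$$\mathbb P(\mathrm{S3})\le Q(4/m)^N\le\tfrac14 .$$

**Step 6. The probability of (S1) or (S2).** By Lemma 2.4(i), (S1) has probability at most $2Qe^{-n}$.

Let $x,x'$ be two points at which $(k,j)$ is tried in the ideal run, and put $h=P_k(x-x')$. Rule (b) applied at neither point, so
$$|h|\ge\frac{a_{k+1}}8-6n\sqrt d\,a_k\ge\frac{a_{k+1}}{16}.$$
Except with probability $2e^{-n}$, we have $|\langle h,z\rangle|\le|h|/20$. Suppose this holds and neither point triggers (S1). Since $P_kz=z$,
$$P_k(v(x)-v(x'))=\frac{h+\langle h,z\rangle P_kv(x')}{1-\langle x,z\rangle}.$$
This vector has length at least $|h|/2$ and is independent of $U$. By Lemma 2.4(ii), except with probability $0.7^n+e^{-d/2}$,
$$|w_{kj}(x)-w_{kj}(x')|\ge\frac{a_{k+1}}{64\sqrt d\,r_k}=\frac M{64}>\sqrt n .$$
There are at most $dQ^2$ choices of a slot and a pair of points, and $Q\le d^N$. Hence (S1) or (S2) occurs with probability at most
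$$6dQ^2e^{-n/3}\le6d^{\,3N-20N/3}<\tfrac14 .$$

So the algorithm fails with probability at least $1/2$ on the random instance. Fixing $z$, $U$, the signs and the oracle's coins suitably gives the required instance. ∎

We first apply the construction with $\alpha=0$.

**Theorem 3.2.** (i) *For every instance with norm in $\mathcal N_0(\kappa)$, the iteration $x_0=0$, $x_{t+1}=J_{A_{i(t)}}x_t$, which follows the separation oracle, reaches acceptance within $\kappa^3\varepsilon^{-2}+1$ calls.*

(ii) *Let $0<\theta<1$, let $\varepsilon$ be sufficiently small in terms of $\theta$, and let*
$$L^{400/\theta}\le d\le\varepsilon^{-\theta/2}.$$
*Every randomized algorithm making at most $\varepsilon^{-2+\theta}$ separation and norm calls fails with probability at least $1/2$ on some instance. The mappings of this instance are affine. Its norm is $C^\infty$ away from $0$ and satisfies $|J'(u)-I|\le1/L$ for all $u\ne0$.*

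*Proof.* (i) Accretivity gives $\langle x_t-x_{t+1},J(x_{t+1}-z)\rangle\ge0$. By (2.1), each step lowers $\Phi(x_t-z)$ by at least $|x_t-x_{t+1}|^2/(2\kappa)\ge\varepsilon^2/(2\kappa^2)$. The initial value is at most $\kappa/2$.

(ii) Put $\omega=400/\theta$, $n=\lceil40L\rceil$ and
$$N=\Big\lfloor\frac{L-4}{\log(n^{20}\sqrt d)}\Big\rfloor .$$
For $\alpha=0$, (3.1) gives $a_1=(n^{20}\sqrt d)^{-N}\ge32\varepsilon$. Also $20N\log d\le n$. For large $L$, we have $1600n\le L^2\le d^{2/\omega}$ and $N\ge1$. Thus Proposition 3.1 applies, and
$$\log Q\ge\Big(1-\frac2\omega\Big)N\log d-2\ge\frac{2(\omega-2)}{\omega+80}(L-4)-\log d-2 .$$
The fraction exceeds $2-\theta/2$, and $\log d\le\theta L/2$. Hence $\log Q\ge(2-\theta)L$ for large $L$. ∎

Next we show that a Hölder bound on $J'$ reduces the cost to a quasi-polynomial one.

**Theorem 3.3.** *Let $0<\alpha\le1$.*

(i) *For $L\ge2$, a deterministic algorithm that knows only $d,\varepsilon,\alpha,\kappa$ solves every instance with norm in $\mathcal N_\alpha(\kappa)$ using at most*
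$$(d\kappa L)^{C(\log L)/\alpha}$$
*separation calls and no norm calls.*

(ii) *Let $d$ be sufficiently large in terms of $\alpha$, and let $\varepsilon=e^{-d}$. Every randomized algorithm making at most $d^{(\log d)/(3\alpha)}$ separation and norm calls fails with probability at least $1/2$ on some instance with norm in $\mathcal N_\alpha(2)$.*

*Proof.* (i) The algorithm stops whenever a call accepts. Put
$$\Gamma=64\kappa^4d,\qquad\mu_k=\Gamma^{-(1+(1+\alpha)^k)/\alpha},\qquad N=\Big\lceil\frac{\log L}{\log(1+\alpha)}\Big\rceil .$$
Then $\mu_0=\Gamma^{-2/\alpha}$ and $\mu_N\le\varepsilon/\Gamma$. For $k<N$,
$$\mu_{k+1}=\Gamma\mu_k^{1+\alpha},\qquad\Gamma^{-L}\le\mu_{k+1}/\mu_k\le\Gamma^{-1}.\tag{3.4}$$

We describe a stage that starts from a point within $\|\cdot\|$-distance $R\le\sqrt\kappa$ of $z$ and ends within distance $R/2$. Let $\rho_k=2\kappa\sqrt d\,\mu_kR$, so that $\sum_k\rho_k\le R/(16\kappa)$. We construct procedures $\mathcal O_N,\dots,\mathcal O_0$. Each returns a unit vector at every input, and
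$$\mathcal O_k(x)\text{ has margin at least }\mu_kR\text{ at }x\quad\text{if}\quad|x-z|\ge\frac R{8\kappa}+\sum_{l=k}^{N-1}\rho_l .\tag{3.5}$$
The procedure $\mathcal O_N$ makes one separation call and normalizes the residual. It satisfies (3.5) by Lemma 2.1.

*Construction of $\mathcal O_k(x)$ for $k<N$.* Put $\gamma=\mu_kR$. Let $P$ be the box of pairs $(g,H)$, with $g\in\mathbb R^d$ and $H$ symmetric, such that $|g_i|\le\gamma$ and $|H_{ij}|\le\kappa$. We regard $g+H(y-x)$ as a candidate model for $J(y-z)$. Given $(g,H)\in P$, we return an affine function $\ell$ as follows.

If some unit vector $v$ has $\langle v,Hv\rangle\le1/(2\kappa)$, return
$$\ell(g',H')=\langle v,H'v\rangle-1/\kappa .$$
Otherwise put $y=x-H^{-1}g$, so that $|y-x|\le\rho_k$. Compute $b=\mathcal O_{k+1}(y)$ and return
$$\ell(g',H')=\langle b,g'+H'(y-x)\rangle-\tfrac12\mu_{k+1}R .$$

The value $\ell(g,H)$ is at most $-1/(2\kappa)$ in the first case and equals $-\frac12\mu_{k+1}R$ in the second. When $P$ is rescaled to a standard cube, the Lipschitz constants are at most $2\kappa$ and $5\kappa^2\sqrt d\,\gamma$, respectively. After division by these constants, (3.4) shows that Lemma 2.3 applies with $\beta=\Gamma^{-L-1}$.

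After at most $Cd^4L\log\Gamma$ calls to $\mathcal O_{k+1}$, we obtain a nonnegative combination of the returned functions,
$$\Lambda(g',H')=\langle c,g'\rangle+\lambda(H'),$$
which is negative on $P$. Here $\lambda$ is affine. The procedure returns $c/|c|$, or any unit vector if $c=0$. The bound on the number of calls holds whether or not $x$ satisfies the condition in (3.5).

*Proof of (3.5).* Suppose that $x$ satisfies that condition. Put $g^*=J(x-z)$ and $H^*=J'(x-z)$. Every point $y$ used above satisfies the condition for $k+1$. Also $|y-x|\le\frac12|x-z|$, so (1.2) gives
$$|J(y-z)-g^*-H^*(y-x)|\le\kappa\rho_k\Big(\frac{8\kappa\rho_k}R\Big)^\alpha\le32\kappa^4d\,\mu_k^{1+\alpha}R=\tfrac12\mu_{k+1}R .$$
Thus every returned function is nonnegative at $(g^*,H^*)$. Since $(g,H^*)\in P$ whenever $|g|\le\gamma$,
$$\langle c,g^*\rangle+\lambda(H^*)\ge0>\langle c,g\rangle+\lambda(H^*)\qquad(|g|\le\gamma).$$
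Taking $g=0$ shows that $c\ne0$. Taking $g=\gamma c/|c|$ then gives (3.5).

*The stage.* Repeat the update
$$x\leftarrow x-\frac{\mu_0R}\kappa\,\mathcal O_0(x)$$
exactly $\lceil\kappa/\mu_0^2\rceil$ times. If $\|x-z\|\ge R/4$, then (3.5) applies, and by (2.1) the update lowers $\Phi(x-z)$ by at least $\mu_0^2R^2/(2\kappa)$. If $\|x-z\|<R/4$, the next point is within distance $R/2$ of $z$. Since initially $\Phi(x-z)\le R^2/2$, the distance falls below $R/4$ at some time and stays at most $R/2$ afterwards.

Start from $x=0$ and $R=\sqrt\kappa$. After $O(L+\log\kappa)$ stages, we have $\|x-z\|\le\varepsilon/2$, and a call at $x$ accepts. The total number of calls is at most
$$C(L+\log\kappa)\,\kappa\,\Gamma^{4/\alpha}\,(Cd^4L\log\Gamma)^N,$$
which has the stated form.

(ii) Take $N=\lfloor(\log d)/(2\alpha)\rfloor$ and $n=\lceil20N\log d\rceil$. By (3.1),
$$\log\frac1{a_k}\le(1+\alpha)\log\frac1{a_{k+1}}+\log(M^3d).$$
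Since $(1+\alpha)^N\le\sqrt d$, we get $\log(1/a_1)\le\alpha^{-1}\sqrt d\,\log(M^3d)\le d-4$ for large $d$. So Proposition 3.1 applies. As $n=d^{o(1)}$, it gives $Q=d^{(1-o(1))(\log d)/(2\alpha)}$. ∎

Apart from oracle calls, each procedure in part (i) performs polynomially many operations of linear algebra and solves one linear program of polynomial size. We now apply this algorithm to the setting of [2].

**Corollary 3.4.** *Let the norm belong to $\mathcal N_\alpha(\kappa)$ with $\alpha>0$, and let $\mathcal Q(\varepsilon)$ be the bound in Theorem 3.3(i).*

(i) *If $A_1,\dots,A_r$ are $m$-accretive with a common zero in the Euclidean unit ball, then $r\mathcal Q(\varepsilon)$ evaluations of resolvents and of the norm yield $x$ with $\max_i\|x-J_{A_i}x\|\le\varepsilon$.*

(ii) *If $T:E\to E$ is nonexpansive with a fixed point in that ball, then $\mathcal Q(\varepsilon)$ evaluations of $T$ and of the norm yield $x$ with $\|x-Tx\|\le\varepsilon$.*

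*Proof.* For (i), simulate each separation call by testing all $r$ mappings. For (ii), the proof of Theorem 3.3(i) used only the inequality $\|J_{A_i}x-z\|\le\|x-z\|$, which also holds for $T$. ∎

For example, let $f:E\to E$ be a $q$-contraction and $0<t<1$. The implicit viscosity point $x_t=tf(x_t)+(1-t)S_rx_t$, if it lies in the unit ball, can be found to within distance $\varepsilon$ with $\mathcal Q(t(1-q)\varepsilon)$ evaluations. The cost is thus quasi-polynomial in $\log(1/t)$.

Finally, against deterministic algorithms, a finite family or a single quasi-nonexpansive mapping suffices for the lower bounds.

**Corollary 3.5.** *Consider a deterministic algorithm subject to the bounds of Theorem 3.2(ii) or Theorem 3.3(ii).*

(i) *It fails on an instance as described there whose family is finite.*

(ii) *If its separation calls are replaced by evaluations of a mapping $T$, then it finds no point with $\|x-Tx\|\le\varepsilon$ for some norm as described there and some continuous $T$. This $T$ has a fixed point $z$ with $|z|=1$, and $\|Tx-z\|<\|x-z\|$ for all $x\ne z$.*

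*Proof.* For (i), take an instance on which the algorithm fails, and keep only the mappings used in its run.

For (ii), we may assume that the algorithm evaluates $T$ at its output and never evaluates it twice at one point. Run it against the separation oracle, reading each answer as $Tx$, and take an instance on which it fails. Let $x_i$ be the submitted points and $A_i$ the mappings used at them. Choose continuous $\beta_i:E\to[0,1]$ with disjoint supports and $\beta_i(x_i)=1$, and put
$$Tx=z+\sum_i\beta_i(x)(J_{A_i}x-z).$$
This mapping reproduces the run. It has the stated properties because each $J_{A_i}$ is a strict contraction fixing $z$. ∎
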